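# Separable Operator Networks at Moving Shocks: A Rank Threshold for Burgers' Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable operator networks (SepONet) accelerate physics-informed operator learning by writing each prediction as a sum of $r$ products of univariate functions. They are universal, and in experiments they are about as accurate as physics-informed DeepONets. We show that this parity ends for the 1D periodic Burgers' equation as the viscosity $\nu$ tends to zero. For a class of input distributions that includes the Gaussian field of the SepONet benchmark, SepONets can have vanishing error and bounded physics loss if and only if $r$ grows faster than $\nu^{-1}\log(1/\nu)$. Any $r\to\infty$ suffices if either separability or the bound on the loss is dropped. For periodic predictions and a smooth input that forms a single moving shock, we find the exact threshold. The optimal loss stays bounded away from zero until $r$ reaches $\frac{F}{4\pi^2}\nu^{-1}\log(1/\nu)$, where $F$ is the integral over $x$ of the largest jump that passes $x$. Beyond this point it decays at an explicit rate. The lower bounds assume nothing about the depth, width, weights or conditioning of the networks.

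## 1 Introduction

Deep operator networks (DeepONet) approximate the solution operator of a PDE by combining $r$ learned basis functions with input-dependent coefficients (Lu et al., 2021). Their physics-informed version, PI-DeepONet, is trained on the PDE residual and needs no solution data (Wang et al., 2021). To make that residual cheap to evaluate, Yu et al. (2024) introduced SepONet, in which each basis function is a product of univariate functions. The idea comes from separable PINNs (Cho et al., 2023) and was also developed by Mandl et al. (2025). Yu et al. prove universality and observe errors comparable to those of PI-DeepONet. They leave open error bounds and scaling laws, and they propose nonlinear decoders for problems that need many basis functions.

Two obstacles at shocks are already known. First, linear reconstruction of moving discontinuities converges only algebraically in $r$ (Ohlberger & Rave, 2016; Lanthaler et al., 2022; 2023). These bounds concern the approximation error, and they apply equally to DeepONet and SepONet. Second, natural smoothings of an inviscid shock have large $L^2$ residual (Chaumet & Giesselmann, 2022). The preprint *Why PINNs Misplace Viscous Burgers Shocks* computes the residual of viscous profiles of the wrong width. These residual estimates treat particular families of approximations and do not involve rank. To our knowledge, no earlier result determines what separability costs under the physics loss.

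We determine this cost for Burgers' equation, one of the SepONet benchmarks, in the limit $\nu\to0$. The main difficulty is that an accurate prediction with bounded loss may place its shock many viscous widths from the true one. The singular values of the true solution therefore do not control its rank. We instead follow the complex poles of exact solutions that shadow the prediction for short times. We obtain three results.

1. For a single prediction near an isolated moving shock, we prove a rank lower bound of order $\nu^{-1}\log(1/\nu)$. We construct predictions of this order for every smooth input, and the constants agree for single-shock inputs.
2. For periodic predictions and a single moving shock, we deduce the scaling law of the optimal physics loss: a plateau followed by exponential decay in the rank.
3. For sufficiently rich input distributions, we show that PI-DeepONet and supervised SepONet can converge with any diverging rank, while SepONet with bounded physics loss needs $r\gg\nu^{-1}\log(1/\nu)$.

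## 2 Preliminaries

### 2.1 Operator Learning for Burgers' Equation

Let $\mathbb T=\mathbb R/\mathbb Z$ and $Q=(0,1)^2$. Unmarked norms of functions are $L^2$ norms. The operator $G_\nu$ maps $u$ to the periodic solution $s_\nu$ of

$$\partial_ts_\nu+s_\nu\partial_xs_\nu=\nu\partial_x^2s_\nu,\qquad s_\nu(\cdot,0)=u.$$

A *prediction* is a smooth real function $v$ on $\overline Q$. Its residual is $R[v]=v_t+vv_x-\nu v_{xx}$. We use the physics loss of Yu et al. (2024), with integrals in place of collocation averages and fixed weights $\lambda_I,\lambda_b>0$:

$$\mathcal L_\nu(v;u)=\|R[v]\|^2+\lambda_I\|v(\cdot,0)-u\|^2+\lambda_b\sum_{j=0}^1\|\partial_x^jv(0,\cdot)-\partial_x^jv(1,\cdot)\|^2 .$$

Throughout, we write

$$N_\nu=\nu^{-1}\log(1/\nu).$$

### 2.2 DeepONet and SepONet

A DeepONet and a SepONet of rank $r$ have the respective forms

$$\mathcal G(u)=\sum_{k=1}^r\beta_k(u)\,T_k(x,t),\qquad \mathcal G(u)=\sum_{k=1}^r\beta_k(u)\,\zeta_k(x)\tau_k(t).$$

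We allow arbitrary measurable branch maps $\beta_k$ and arbitrary smooth trunk functions. For an input distribution $\mu$, set

$$\mathrm{Err}=\mathbb E_{u\sim\mu}\|\mathcal G(u)-G_\nu(u)\|^2,\qquad \mathrm{Loss}=\mathbb E_{u\sim\mu}\,\mathcal L_\nu(\mathcal G(u);u).$$

The *rank* of a prediction is the least number of products $\zeta(x)\tau(t)$ that sum to it. Every output of a rank-$r$ SepONet has rank at most $r$.

### 2.3 Shocks

As $\nu\to0$, $s_\nu$ converges in $L^2(Q)$ to the entropy solution $s$ of $s_t+(s^2/2)_x=0$ (Hopf, 1950). Define

$$J(x,t)=s(x-,t)-s(x+,t),\qquad F(u)=\int_0^1\sup_{0<t\le1}J(x,t)\,dx .$$

**Definition 1 (Isolated moving shock).** Let $X\subset(0,1)$ be a compact interval and $I\subset(0,1)$ a finite union of compact intervals. Let $\gamma:I\to\operatorname{int}X$ be injective and $C^1$, with $\gamma'\neq0$. We call $\gamma$ an isolated moving shock of $s$ if $s$ is $C^1$ with bounded gradient on $X\times I$ off the graph of $\gamma$, and $J>0$ on the graph. We then write

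$$F_\gamma=\int_IJ(\gamma(t),t)\,|\gamma'(t)|\,dt .$$

**Definition 2 (Single-shock input).** An input $u\in C^\infty(\mathbb T)$ is single-shock if there is a $C^1$ curve $\gamma:(t_0,1]\to\mathbb T$ such that $s$ is $C^1$ off the closure of its graph, is $C^1$ up to the graph from each side, and has $J>0$ on the graph.

## 3 Rank Requirements of SepONet

### 3.1 The Rank of a Single Prediction

The viscous profile of a shock with jump $J$ has poles at distance $2\pi\nu/J$ from the real axis. Its Fourier transform therefore decays like $e^{-2\pi\nu|\xi|/J}$. Truncating at frequency $\Omega$ leaves a squared residual of roughly $\nu^{-1}e^{-4\pi\nu\Omega/J}$ and uses $\Omega/\pi$ modes per unit length swept by the shock. The next theorem makes this count rigorous and shows that, for a single shock, no learned basis improves on it.

**Theorem 1 (Rank bounds at moving shocks).** *Let $p\ge0$.*

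*(a) For every $u\in C^\infty(\mathbb T)$ and $\kappa>(1+p)F(u)/4\pi^2$, there are periodic predictions $v_\nu$ such that, as $\nu\to0$,*

$$\operatorname{rank}v_\nu\le\kappa N_\nu,\qquad \mathcal L_\nu(v_\nu;u)=o(\nu^p),\qquad\|v_\nu-s_\nu\|\to0 .$$

*(b) Let $s$ be a bounded weak solution of the inviscid equation on $Q$ with an isolated moving shock $\gamma$. Suppose that, along a sequence $\nu\to0$, predictions $v_\nu$ are bounded in $L^2(Q)$, converge to $s$ in $L^1(Q)$, and satisfy $\|R[v_\nu]\|^2=O(\nu^p)$. Then*

$$\liminf\frac{\operatorname{rank}v_\nu}{N_\nu}\ \ge\ \frac{(1+p)F_\gamma}{4\pi^2}.$$

*If $s$ is the entropy solution for a single-shock input $u$, then $F_\gamma$ can be replaced by $F(u)$.*

*Proof.* See Appendix A for (b) and Appendix B for (a). ∎

**Remark 1.** With $p=0$, part (b) asks only that the interior residual be bounded. It uses no initial or boundary condition.

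**Remark 2.** Part (b) concerns one prediction at a time. It therefore covers separable PINNs, and also nonlinear decoders of the form $\sum_{k\le r}\zeta_k(x;u)\tau_k(t;u)$.

### 3.2 Scaling Law for the Physics Loss

**Corollary 1.** *Let $u$ be single-shock with $F(u)>0$, and put $\kappa_*=F(u)/4\pi^2$. Fix $\kappa>0$, and let $\ell_\nu$ be the infimum of $\mathcal L_\nu(v;u)$ over periodic predictions of rank at most $\kappa N_\nu$. As $\nu\to0$,*

$$\liminf\ell_\nu>0\quad\text{if }\kappa<\kappa_*,\qquad\qquad \ell_\nu=\nu^{\kappa/\kappa_*-1+o(1)}\quad\text{if }\kappa\ge\kappa_* .$$

*Proof.* See Appendix C. ∎

In terms of $r=\kappa N_\nu$, the second formula reads $\ell_\nu=\nu^{-1+o(1)}\exp(-4\pi^2\nu r/F(u))$.

### 3.3 Comparison with PI-DeepONet

**Theorem 2 (The cost of separability).** *Let $\mu$ be a Borel probability measure on $C^1(\mathbb T)$ with $\mathbb E\|u\|_\infty^2<\infty$, whose support contains every smooth function of mean zero. Let $r_\nu\to\infty$ along a sequence $\nu\to0$.*

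1. *There are DeepONets of rank $r_\nu$ with $\mathrm{Err}\to0$ and $\mathrm{Loss}\to0$.*
2. *There are SepONets of rank $r_\nu$ with $\mathrm{Err}\to0$.*
3. *If $r_\nu/N_\nu\to\infty$, there are SepONets of rank $r_\nu$ with $\mathrm{Err}\to0$ and $\mathrm{Loss}\to0$.*
4. *If SepONets of rank $r_\nu$ have $\mathrm{Err}\to0$ and bounded $\mathrm{Loss}$, then $r_\nu/N_\nu\to\infty$.*

*Proof.* See Appendix C. ∎

**Remark 3.** No single-shock assumption is made here. The field $\mathcal N(0,25^2(-\Delta+5^2I)^{-4})$ used by Yu et al. (2024) satisfies the hypotheses, with or without its constant mode. Indeed, it is a Gaussian measure on $H^3(\mathbb T)$ that gives every nonconstant Fourier mode positive variance.

**Remark 4.** The zero network has $\mathrm{Loss}=\lambda_I\mathbb E\|u\|^2$. At rank $O(N_\nu)$, SepONets that do at least this well, including global minimizers of the loss, must therefore have $\liminf\mathrm{Err}>0$. If the rank diverges, the same class contains accurate networks by item 2, but the physics loss rejects them.

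**Remark 5.** The upper bounds count rank, not parameters. They can be attained by neural networks of the same rank. For fixed $\nu$, the trunks can be approximated in $C^2$, and our bounded branch maps can be approximated in $L^4(\mu)$ by networks acting on finitely many sensor values (Hornik, 1991). Both Err and Loss are continuous under these approximations.

## 4 Examples

**A drifting sine wave.** Take $u=c+A\sin2\pi x$ with $A>1/2\pi$ and $|c|\le1$. A single shock forms at time $1/(2\pi A)$ and follows $x=\frac12+ct$. Its jump is $2A\sin\phi$ at time $t=\phi/(2\pi A\sin\phi)$, where $0<\phi<\pi$. Integrating by parts gives

$$\kappa_*=\frac{|c|}{4\pi^3}\int_0^{\phi_1}(1-\phi\cot\phi)\,d\phi,\qquad \phi_1=2\pi A\sin\phi_1,\quad 0<\phi_1<\pi .$$

For $c=0$, Theorem 1(a) shows that rank $o(N_\nu)$ suffices. The threshold is thus caused by the motion of the shock relative to the coordinate axes.

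**A traveling wave.** The function $c-a\tanh\big(a(x-x_0-ct)/2\nu\big)$ is a single neuron in the variables $(x,t)$, and its residual is zero. If $a>0$, $c\ne0$ and $x_0\in(0,1)$, then predictions with bounded residual and the same $L^2$ limit need rank of order at least $N_\nu$.

## 5 Discussion

For Burgers' equation at small viscosity, neither separability nor the physics loss alone forces the rank to resolve the viscous scale. Together they do, with an additional logarithm. Larger trunks, other fixed loss weights and input-dependent trunks cannot remove this cost.

The lower bound leaves three ways around it. One can apply a nonlinearity after the separable sum, since the traveling wave is a function of a rank-two expression. One can use coordinates that move with the shock. One can also measure the residual in a weaker norm, as Chaumet & Giesselmann (2022) advocate.

Our results are asymptotic and concern the integrated loss, so they make no claim about experiments at a fixed viscosity or on a fixed collocation grid. The exact constant for several simultaneous shocks remains open, as do systems and higher dimensions.

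## Appendix A. The Rank Lower Bound

We first show that, at most times, the prediction resembles a viscous shock. For a short time afterwards it is very close to an exact solution whose poles we can locate. Testing against Gaussian wave packets then gives a nearly block-diagonal matrix of large rank.

Lemma 1 uses the interaction identity of Varadhan and Tartar (see Golse & Perthame, 2013). Lemma 2 adapts the shifted energy estimate of Kang & Vasseur (2017). Complex singularities of Burgers solutions were studied by Bessis & Fournier (1984) and Lejard (2008), among others.

### A.1 Preliminaries and Auxiliary Results

**Theorem 3 (Seip & Wallstén, 1992).** *If $\alpha^2>2\pi$, there is $c_\alpha>0$ such that every finitely supported complex array $(b_{jk})$ satisfies*

$$\Big\|\sum_{j,k\in\mathbb Z}b_{jk}\,e^{i\alpha ky-(y-\alpha j)^2/2}\Big\|_{L^2(\mathbb R)}\ge c_\alpha\|b\|_{\ell^2}.$$

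Assume the hypotheses of Theorem 1(b), and pass to a subsequence realizing the lower limit. Write $v=v_\nu$, $R=R[v_\nu]$ and

$$L=(1+p)\log(1/\nu).$$

By shrinking $X$ and $I$, at an arbitrarily small cost in $F_\gamma$, we may assume that Definition 1 holds on a neighborhood of $X\times I$.

**Lemma 1.** *The predictions are bounded in $L^4_{\rm loc}(Q)$, so $v\to s$ in $L^3_{\rm loc}(Q)$. Moreover, $\nu\iint_Kv_x^2\to0$ for each compact $K\subset X\times I$ disjoint from the graph of $\gamma$.*

*Proof.* For $\varphi,\psi\in C_c^\infty(Q)$ we have $\partial_tP_k+\partial_x\Gamma_k=g_k$, where

$$\begin{aligned}
P_1&=\varphi v,&\Gamma_1&=\tfrac12\varphi v^2-\nu\varphi v_x+\nu\varphi_xv,\\
P_2&=\tfrac12\psi v^2,&\Gamma_2&=\tfrac13\psi v^3-\nu\psi vv_x+\tfrac\nu2\psi_xv^2,
\end{aligned}$$

$$\begin{aligned}
g_1&=\varphi R+(\varphi_t+\nu\varphi_{xx})v+\tfrac12\varphi_xv^2,\\
g_2&=\psi vR+\tfrac12(\psi_t+\nu\psi_{xx})v^2+\tfrac13\psi_xv^3-\nu\psi v_x^2 .
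\end{aligned}$$

Take $\varphi=\chi^2$ and $\psi=\chi^4$ for a cutoff $0\le\chi\le1$, and put $M=\iint\chi^6v^4$. Then $\|g_1\|_1\le C$ and $\iint\chi^3|v|^3\le CM^{1/2}$. Integrating the second identity gives

$$\sup_t\int P_2\,dx+\nu\iint\psi v_x^2+\|g_2\|_1\le C(1+M^{1/2}).$$

Hence $\Psi=\int_0^xP_1$ satisfies $|\Psi|\le C(1+M^{1/4})$. Multiply the second identity by $\Psi$ and use $\Psi_t=-\Gamma_1+\int_0^xg_1$. This yields

$$\iint(P_1\Gamma_2-P_2\Gamma_1)\le\|\Psi\|_\infty\|g_2\|_1+\|g_1\|_1\sup_t\int P_2\,dx\le C(1+M^{3/4}).$$

The left side equals $M/12+2\nu\iint\chi^5\chi_xv^3$, so $M$ is bounded.

It follows that $R\to s_t+(s^2/2)_x=0$ in distributions, and hence weakly in $L^2$. From $\iint g_2=0$ we obtain

$$\nu\iint\psi v_x^2\to\iint\big(\tfrac12\psi_ts^2+\tfrac13\psi_xs^3\big).$$

The limit vanishes when $s$ is $C^1$ near $\operatorname{supp}\psi$. ∎

Passing to a further subsequence, we have $v(\cdot,t)\to s(\cdot,t)$ in $L^2(X)$ for almost every $t$. For small $\rho>0$, choose disjoint compact intervals $I_i\subset I$ whose left endpoints $t_i$ are such times. Let their lengths lie in $[\rho/2,\rho]$, and let them cover $I$ up to measure $C\rho$. Put

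$$c_i=\gamma'(t_i),\qquad a_i=\tfrac12J(\gamma(t_i),t_i),\qquad h_i=\pi/a_i,\qquad S_i(y)=c_i-a_i\tanh(a_iy/2).$$

The numbers $a_i$ and $|c_i|$ are bounded above and away from zero, independently of $\rho$. By the Rankine–Hugoniot condition, the one-sided limits of $s$ at $(\gamma(t_i),t_i)$ are $c_i\pm a_i$.

**Lemma 2.** *For small $\rho$ and then small $\nu$, there are $C^1$ paths $Z:I_i\to X$ with $Z(t_i)=\gamma(t_i)$ and the following property. For $t\in I_i$, set $d=v-S_i((x-Z(t))/\nu)$ and*

$$D(t)=|Z'(t)-c_i|^2+d(Z(t),t)^2+\nu\int_Xd_x^2\,dx .$$

*Then $\limsup_{\nu\to0}\sum_i\int_{I_i}D\,dt\le C\rho$, with $C$ independent of $\rho$.*

*Proof.* Fix $i$ and drop it from $a,c,S$. Choose a cutoff $\varphi(x)$ that equals one within distance $\rho^{2/3}$ of $\gamma(t_i)$, vanishes beyond twice that distance, and has $|\varphi_x|\le C\rho^{-2/3}$. Write $\Sigma=S((x-Z)/\nu)$ and $E=\varphi d$. Define $Z$ by the ODE

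$$Z'=c+m,\qquad m=\frac1{2a}\int|\Sigma_x|E\,dx .$$

Then $d_t+(\Sigma d+d^2/2)_x-\nu d_{xx}=R+m\Sigma_x$. Multiplying by $\varphi^2d$ gives

$$\frac12\frac{\mathrm d}{\mathrm dt}\|E\|^2+\nu\|E_x\|^2-\frac12\int|\Sigma_x|E^2+m\int|\Sigma_x|\varphi E=\int\varphi RE+b,$$

where $b=\int\big[\nu\varphi_x^2d^2+(\varphi^2)_x(\Sigma d^2/2+d^3/3)\big]dx$.

Expansion in Legendre polynomials shows that $\int_{-1}^1(f-\bar f)^2\le\frac12\int_{-1}^1(1-z^2)f'^2$, where $\bar f$ is the mean of $f$. With $z=\tanh(a(x-Z)/2\nu)$, this becomes

$$\int|\Sigma_x|E^2\le\nu\|E_x\|^2+2am^2 .$$

Work up to the first time at which $|Z-\gamma(t_i)|=\rho^{2/3}/2$. Until then, $\|(1-\varphi)\Sigma_x\|\to0$ uniformly, so $m\int|\Sigma_x|\varphi E\ge\frac32am^2-\|E\|^2$. Therefore

$$\frac12\frac{\mathrm d}{\mathrm dt}\|E\|^2+\frac\nu2\|E_x\|^2+\frac a2m^2\le\rho\|R(\cdot,t)\|^2+\frac2\rho\|E\|^2+|b| .$$

Since $s$ is Lipschitz on each side of the shock, $\|E(\cdot,t_i)\|^2\le C\rho^2+o(1)$. On $\operatorname{supp}\varphi_x$ we have $|d|\le|v-s|+C\rho^{2/3}+o(1)$, so Lemma 1 gives $\int|b|\,dt\le C\rho^2+o(1)$. By Gronwall's inequality,

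$$\int\big(\nu\|E_x\|^2+m^2\big)dt\le C\rho^2+C\rho\int_{I_i}\|R(\cdot,t)\|^2dt+o(1).\tag{1}$$

The right side is $O(\rho)$. Thus $|Z-\gamma(t_i)|\le C\rho$, the stopping time is never reached, and (1) holds on all of $I_i$.

Because $m$ is an average of $E$ at scale $\nu$ around $Z$, we have $|d(Z,t)|\le|m|+C\nu^{1/2}\|E_x\|$. The region $\{\varphi\ne1\}$ contributes $o(1)$ to $\nu\iint d_x^2$ by Lemma 1. Summing (1) over the $O(1/\rho)$ intervals finishes the proof. ∎

**Lemma 3.** *Fix $H>1$, an integer $n\ge1$, a small $\varepsilon>0$, and a compact set of pairs $(a,c)$ with $a>0$. Put $S(y)=c-a\tanh(ay/2)$, $h=\pi/a$ and $K=2nh$. There are $\eta,C>0$ such that the following holds. Let $w_0$ be bounded and Lipschitz, with $|w_0(0)-S(0)|\le\eta$ and $\|w_0'-S'\|\le\eta$. Let $\bar w$ solve $\bar w_\tau+\bar w\bar w_y=\bar w_{yy}$ on $\mathbb R$ with initial value $w_0$. Then for $1\le\tau\le H$:*

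1. *$\bar w(\cdot,\tau)$ is meromorphic. Its poles in $|\operatorname{Im}y|\le K$ are $z_1,\dots,z_n$ and their conjugates. They are simple, have residue $-2$, depend continuously on $\tau$, and satisfy $|z_l-c\tau-(2l-1)ih|<\varepsilon$.*
2. *$\bar w$ grows at most linearly at infinity in this strip. On the lines $\operatorname{Im}y=\pm K$, we have $\|\bar w_y\|\le C$ and $|\bar w|\le C(1+|y|)^{1/2}$.*

*Proof.* The Cole–Hopf formula gives $\bar w=-2\theta_y/\theta$ for the entire function

$$\theta(y,\tau)=(4\pi\tau)^{-1/2}\int\exp\Big(-\frac{(y-z)^2}{4\tau}-\frac12\int_0^zw_0\Big)dz .$$

We first treat the far field. For $j\in\mathbb Z$, put

$$y_j=j+\tau w_0(j),\qquad B_j(z)=\int_0^z\big(w_0(j+z')-w_0(j)\big)dz',\qquad m_j=\int|w_0'(j+z)|e^{-|z|}dz .$$

Then $\sum m_j^2\le C$ and $|B_j(z)|\le\min(C|z|^{3/2},\,|z|e^{|z|}m_j)$. Completing the square shows that $\theta(y_j+\omega,\tau)$ is a nonzero constant times $e^{-w_0(j)\omega/2}\Theta_j(\omega)$, where

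$$\Theta_j(\omega)=(4\pi\tau)^{-1/2}\int e^{-(\omega-z)^2/4\tau-B_j(z)/2}dz .$$

The two bounds on $B_j$ imply $|\Theta_j-1|\le C_\Lambda m_j$ on any fixed disc $|\omega|\le\Lambda+1$. For small $\eta$ and $|j|\ge j_0$, this is at most $1/2$. Then $\bar w$ has no poles in $|y-y_j|\le\Lambda$, and $|\bar w_y|=2|(\log\Theta_j)''|\le Cm_j$ there.

The points $y_j$ tend to $\pm\infty$ with gaps at most $1+CH$, and $y_{\pm j_0}$ are uniformly bounded. If $\Lambda$ is chosen large first, these discs cover the strip outside a fixed rectangle. They contribute at most $C\sum m_j^2$ to $\|\bar w_y\|^2$ on each boundary line.

On the rectangle, use $|w_0(z)-S(z)|\le\eta(1+|z|^{1/2})$. As $\eta\to0$, the function $\theta$ converges locally uniformly to

$$e^{-cy/2+(a^2+c^2)\tau/4}\cosh\big(a(y-c\tau)/2\big),$$

uniformly in $w_0,a,c,\tau$. The zeros of this limit are simple and lie at $c\tau+(2l-1)ih$, $l\in\mathbb Z$. Rouché's theorem and the implicit function theorem give item 1. They also leave $\bar w$ and $\bar w_y$ bounded on the horizontal sides of the rectangle. Cauchy–Schwarz gives the last bound in item 2. ∎

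Given a small $\eta>0$, call $t\in I_i$ *good* if both conditions below hold:

- Its distance from the endpoints of $I_i$ is at least $\sqrt\eta\,|I_i|$.
- Over every subinterval of $I_i$ containing $t$, the mean of $D$ is at most $\eta^2$ and the mean of $\|R\|_{L^2_x}^2$ is at most $L\nu^p$.

The good times form a closed set, and $D(t)\le\eta^2$ on it. By Lemma 2 and the weak-type bound for the Hardy–Littlewood maximal function, they fill $I$ up to measure

$$C\sqrt\eta+C\rho/\eta^2+o(1).\tag{2}$$

For a good $t\in I_i$, set $w(y,\tau)=v(Z(t)+\nu y,\,t+\nu\tau)$ on $Y\times[0,H]$, where $Y=(X-Z(t))/\nu$. Extend $w(\cdot,0)$ to a continuous function $w_0$ on $\mathbb R$ by making $w_0-S_i$ constant on each side of $Y$. Then $w_0$ satisfies the hypotheses of Lemma 3. Let $\bar w$ be the corresponding exact solution. Fix a compact interval $X'\subset\operatorname{int}X$ with $\gamma(I)\subset\operatorname{int}X'$.

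**Lemma 4.** *Uniformly over good times and $0\le\tau\le H$,*

$$\int_{Z(t)+\nu y\in X'}|w-\bar w|^2\,dy\le CLe^{-L}.$$

*Proof.* Now let $d=w-\bar w$. It vanishes at $\tau=0$ and solves $d_\tau+(wd-d^2/2)_y-d_{yy}=f$, with $f=\nu R$. Since $t$ is good,

$$\iint f^2\,dy\,d\tau\le H\nu L\nu^p=HLe^{-L}.$$

Write $D$ for $D(t+\nu\tau)$, so that $\int_0^HD\,d\tau\le H$. On $Y$ we have $\|w_y\|\le C+D^{1/2}$ and $|w|\le C\nu^{-1/2}(1+D^{1/2})$. The maximum principle gives $|\bar w|\le C\nu^{-1/2}$.

Take a cutoff $\chi\in C_c^\infty(\operatorname{int}X)$ equal to one on $X'$, and an integer $k\ge p+4$. With $\varphi=\chi(Z(t)+\nu y)^k$ and $E=\varphi d$,

$$\frac12\frac{\mathrm d}{\mathrm d\tau}\|E\|^2+\|E_y\|^2=\int\varphi fE-\frac12\int w_yE^2+\int\Big[\varphi_y^2d^2+(\varphi^2)_y\Big(\frac{wd^2}2-\frac{d^3}3\Big)\Big].$$

The middle term is at most $\|w_y\|\|E\|^{3/2}\|E_y\|^{1/2}\le\|E_y\|^2+C(1+D)\|E\|^2$.

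Split the last integral at $\chi=\nu^{1/2}$. Where $\chi\ge\nu^{1/2}$, we have $|\varphi_y|\le C\nu^{1/2}\varphi$, and the contribution is at most $C(1+D)\|E\|^2$. Elsewhere the integrand is at most $C\nu^k(1+|w|+|\bar w|)^3$. By Lemma 1, its integral over $Y\times[0,H]$ is $O(\nu^{k-3})=O(e^{-L})$. Gronwall's inequality completes the proof. ∎

### A.2 Proof of Theorem 1(b)

Let $h_-\le h_i\le h_+$ be positive bounds independent of $\rho$, and fix an integer $n\ge h_+/h_-$. Choose parameters in the following order:

1. $\alpha>\sqrt{2\pi}$, a small $\delta>0$, and a large $H$;
2. $\sigma\ll\delta^2$, and then $\varepsilon\ll\sigma$;
3. $\eta$ small enough for Lemma 3 and for Step 1 below, and then $\rho$.

Finally let $\nu\to0$. Constants $C$ that appear in exponents depend only on $h_\pm$ and $n$.

**Step 1: disjoint windows.** Going from left to right in each $I_i$, greedily select good times at least $H\nu$ apart. If the good times in $I_i$ have measure $\mathfrak g_i$, at least $\mathfrak g_i/(H\nu)$ are selected.

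From now on use the common coordinate $y=x/\nu$, translating each $\bar w$ and its poles accordingly. To a selected $t\in I_i$, attach the *window*

$$W_t=\{Z(t)/\nu+c_i\tau:\ 1\le\tau\le H\}.$$

Its *core* consists of the points at distance at least $3$ from both ends.

For selected $t<t'$ in $I_i$, goodness gives $\operatorname{sgn}(c_i)(Z(t')-Z(t))\ge(|c_i|-\eta)H\nu$. Their windows are therefore disjoint once $\eta H<|c_i|$. Goodness also gives $|Z(t)-\gamma(t)|\le2\eta|I_i|$ for small $\rho$. Since $t$ is at least $\sqrt\eta\,|I_i|$ from the ends of $I_i$, the point $Z(t)$ lies in a compact subset of $\operatorname{int}\gamma(I_i)$ that does not depend on $\nu$. As $\gamma$ is injective, windows from different intervals $I_i$ are at distance $\gtrsim1/\nu$.

**Step 2: a matrix of low rank.** For $q\in\alpha(\sigma L)^{-1/2}\mathbb Z$ and $\xi\in\alpha(\sigma L)^{1/2}\mathbb Z$, define

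$$g_{q,\xi}(y)=(\sigma L)^{1/4}e^{i\xi y-\sigma L(y-q)^2/2}.$$

These are unitary rescalings of the functions in Theorem 3. For real $y,b$,

$$|g_{q,\xi}(y+ib)|=(\sigma L)^{1/4}e^{-\xi b+\sigma Lb^2/2-\sigma L(y-q)^2/2}.\tag{3}$$

The columns of our matrix are the pairs $(q,\xi)$ for which $q$ lies in the core of a window from some $I_j$ and

$$\delta L\le|\xi|\le\frac{(1-\delta)L}{2h_j}.$$

The rows are pairs $(t,\tau)$, where $t$ is selected and $\tau$ ranges over a finite subset of $[1,H]$ chosen in Step 4. With $\pm=\operatorname{sgn}\xi$, the entries are

$$\mathbf A_{(t,\tau),(q,\xi)}=\pm\frac{i}{4\pi}\int_{\nu y\in X'}v(\nu y,t+\nu\tau)\,g_{q,\xi}\big(y\mp i(h_j+\varepsilon)\big)\,dy .$$

Each column applies one linear functional to time slices of $v$. Hence $\operatorname{rank}\mathbf A\le\operatorname{rank}v$.

Only $O(L)$ columns have $q$ in any given unit interval. Consequently, for every $f\in L^2(\mathbb R)$,

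$$\sum_{(q,\xi)}\Big(\int|f(y)|e^{-|y-q|}dy\Big)^2\le CL\|f\|^2.\tag{4}$$

**Step 3: the matrix is nearly block diagonal.** Fix a selected $t$, let $h$ be the value of $h_i$ for its interval, and put

$$\zeta(\tau)=z_1(\tau)-i(h+\varepsilon),\qquad\text{so that}\qquad -2\varepsilon<\operatorname{Im}\zeta<0 .$$

Define row $(t,\tau)$ of a matrix $\mathbf B$ as follows. In the columns belonging to $W_t$, its entry is $g_{q,\xi}(\zeta(\tau))$ if $\xi>0$, and $g_{q,\xi}(\overline{\zeta(\tau)})$ if $\xi<0$. All other entries are zero. We claim that, for every $\tau\in[1,H]$,

$$\text{row }(t,\tau)\text{ of }\mathbf A-\mathbf B\text{ has }\ell^2\text{ norm at most }e^{-\sigma L}.\tag{5}$$

The errors below are $\ell^2$ norms over the columns, with factors polynomial in $L$ suppressed.

First replace $v$ by $\bar w$. By Lemma 4, (3) and (4), this costs

$$e^{-L/2}\,e^{(1-\delta)L/2+C(\sigma+\varepsilon)L}=e^{-\delta L/2+C(\sigma+\varepsilon)L}.$$

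Extending the integral to $\mathbb R$ costs less than any power of $\nu$, since every $q$ is at distance $\gtrsim1/\nu$ from the complement of $X'/\nu$.

For $\xi>0$, move the contour to $\operatorname{Im}y=K=2nh$. By Lemma 3, the entry becomes

$$\sum_{l=1}^ng_{q,\xi}\big(z_l-i(h_j+\varepsilon)\big)+\frac i{4\pi}\int\bar w(y+iK)\,g_{q,\xi}(y+ib)\,dy,\qquad b=K-h_j-\varepsilon\ge h_-/2 .$$

Apart from the entry of $\mathbf B$, the contributions are as follows.

- In the integral, separate the constant $\bar w(q+iK)=O(\nu^{-1/2})$. It multiplies $\int g_{q,\xi}=O(e^{-\delta^2L/2\sigma})$. There are $O(L/\nu)$ columns, so the total is at most $e^{-L}$.
- In the rest of the integral, bound $|\bar w(y+iK)-\bar w(q+iK)|$ by the integral of $|\bar w_y|$ between these points. Fubini's theorem, (3), (4) and Lemma 3 give $e^{-\delta h_-L/2+C\sigma L}$.
- Columns from another interval $I_j$ are at distance $\gtrsim1/\nu$ from all the poles. Their residues contribute less than any power of $\nu$.
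- For columns from the same interval and $l\ge2$, the argument of $g_{q,\xi}$ has imaginary part at least $h_-$. These residues contribute $e^{-\delta h_-L+C\sigma L}$.
- For $l=1$ and another window from the same interval, $|\operatorname{Re}\zeta-q|\ge2$. These residues contribute $e^{-2\sigma L+C\varepsilon L}$.

For $\xi<0$, move the contour down instead. The estimates are the same, and the sign in the definition of $\mathbf A$ compensates for the orientation. Our choice of $\sigma$ and $\varepsilon$ now gives (5).

**Step 4: each block is bounded below.** Fix $t$ and a unit vector $(b_{q,\xi})$ indexed by the $O(L)$ columns of $W_t$. The function

$$U(z)=\sum_{\xi>0}b_{q,\xi}\,g_{q,\xi}(z)+\sum_{\xi<0}b_{q,\xi}\,g_{q,\xi}(\bar z)$$

is harmonic in the plane. Let $W'$ be $W_t$ shortened by $1$ at each end, and consider the rectangle $W'+i[-2\varepsilon,1]$.

By (3), up to polynomial factors, $|U|$ is at most $e^{-\delta L+\sigma L/2}$ on the top side and $e^{-3\sigma L/2+C\varepsilon L}$ on the vertical sides. Both bounds tend to zero, and so does $\|U\|_{L^2(\mathbb R\setminus W')}$. Theorem 3 therefore gives a point $y_0\in\operatorname{int}W'$ with $|U(y_0)|\ge2c_0$, where $c_0>0$ is independent of $\nu$, $t$ and the unit vector.

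The continuous curve $\zeta([1,H])$ crosses the rectangle from side to side within $-2\varepsilon<\operatorname{Im}z<0$. It thus separates $y_0$ from the bottom side. Remove the curve from the open rectangle, and apply the maximum principle to the component containing $y_0$. We find that $|U|\ge2c_0$ somewhere on the curve.

In the strip $-2\varepsilon\le\operatorname{Im}z\le0$ we have $|\nabla U|\le e^{C\varepsilon L}$ for large $L$. Choose the values of $\tau$ so that the points $\zeta(\tau)$ form a $c_0e^{-C\varepsilon L}$-net of the curve. The curve has bounded diameter, so $e^{3C\varepsilon L}$ points suffice. This choice does not depend on the unit vector, and $|U|\ge c_0$ at some point of the net. Hence $\|\mathbf Bb\|\ge c_0\|b\|$ for each block, and therefore for the whole matrix.

**Step 5: counting.** Let $\mathcal N$ be the number of columns. The kernel of $\mathbf A$ has dimension at least $\mathcal N-\operatorname{rank}v$. Apply $\mathbf A-\mathbf B$ to an orthonormal basis of this kernel. Since there are at most $1/\nu$ windows, (5) gives

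$$c_0^2(\mathcal N-\operatorname{rank}v)\le\|\mathbf A-\mathbf B\|_{\rm Frob}^2\le\nu^{-1}e^{3C\varepsilon L}e^{-2\sigma L}=o(1/\nu).$$

The lattice of pairs $(q,\xi)$ has density $\alpha^{-2}$, so

$$\mathcal N\ge(1-o(1))\,\frac{L}{\alpha^2\nu}\sum_i\mathfrak g_i\,\frac{|c_i|(H-1)-6}{H}\Big(\frac{1-\delta}{h_i}-2\delta\Big).$$

Use (2) and $1/h_i=J(\gamma(t_i),t_i)/2\pi$. After $\nu\to0$, let $\rho\to0$ and then $\eta\to0$. Finally let $H\to\infty$, $\delta\to0$ and $\alpha^2\to2\pi$. We obtain

$$\liminf\frac{\nu\operatorname{rank}v}{L}\ge\frac{F_\gamma}{4\pi^2},$$

which is the asserted bound because $L/\nu=(1+p)N_\nu$.

**Step 6: single-shock inputs.** The times in $(t_0,1)$ at which $\gamma'\ne0$ and $\gamma\ne0\bmod1$ form countably many open intervals. On each, $\gamma$ is a diffeomorphism onto a subinterval of $(0,1)$. Let $J_k(x)$ be the jump along the $k$th piece, extended by zero. By Sard's theorem, $\sup_tJ(x,t)=\sup_kJ_k(x)$ almost everywhere.

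Truncate to finitely many $k$, and partition $\{\max_kJ_k>0\}$ according to which $J_k$ is largest. Approximate the parts in measure by disjoint finite unions of compact intervals, each inside the image of the corresponding piece. Their preimages form a set $I$ as in Definition 1, with $F_\gamma$ arbitrarily close to $F(u)$. ∎

## Appendix B. The Rank Upper Bound

### B.1 An Auxiliary Result

**Lemma 5.** *Fix a compact interval $X$, a cutoff $\chi\in C_c^\infty(\operatorname{int}X)$ and $h>0$. Let $\Pi$ truncate Fourier series on $X$ to angular frequencies $|\xi|\le\Omega$. Suppose $g$ is holomorphic near $X+i[-\nu h,\nu h]$, with $L^2$ norm at most $M$ on each horizontal segment. Then for every $k$,*

$$\|(1-\Pi)(\chi g)\|\le C_kM\,(e^{-\nu h\Omega}+\nu^k).$$

*Proof.* Put $\hat\chi(x+iy)=\sum_{j\le k}\chi^{(j)}(x)(iy)^j/j!$, so that $|\bar\partial\hat\chi|\le C|y|^k$. Let $\xi>\Omega$ and apply Stokes' formula in the lower half of the strip. The Fourier coefficient of $\chi g$ equals $e^{-\nu h\xi}$ times that of $(\hat\chi g)(\cdot-i\nu h)$, plus a remainder. The remainder is a constant times the integral over $0<y<\nu h$ of $e^{-y\xi}$ times the coefficient of $(g\,\bar\partial\hat\chi)(\cdot-iy)$. For $\xi<-\Omega$, use the upper half. Parseval's identity and Minkowski's inequality give the bound. ∎

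### B.2 Proof of Theorem 1(a)

Fix $t_1\in(0,1)$ with $t_1\|u'\|_\infty<1$. For $t\le t_1$ there are no shocks. Applying the maximum principle to the differentiated equations bounds every derivative of $s_\nu$ there, uniformly in $\nu$.

For $t\ge t_1$, we use $s_\nu=-2\nu\,\partial_x\log\theta$, where

$$\theta(x,t)=\int e^{-\Phi/2\nu}dz,\qquad\Phi(x,t,z)=\int_0^zu+\frac{(x-z)^2}{2t}.\tag{6}$$

Let $V=(x-z)/t$. Over the minimizers of $\Phi(x,t,\cdot)$, the largest and smallest values of $V$ are $s(x-,t)$ and $s(x+,t)$ (Hopf, 1950). Limits of minimizers are minimizers, so $J$ and $J^*(x)=\sup_tJ(x,t)$ are upper semicontinuous. Given $\eta>0$, we can therefore cover $\mathbb T$ by the interiors of finitely many short closed arcs $X_j$, and choose numbers $J_j>\max_{X_j}J^*$, such that

$$\sum_j|X_j|J_j<F(u)+\eta .$$

Put $h_j=2\pi/J_j$.

**Analytic continuation.** Let $\langle\cdot\rangle$ denote expectation for the density proportional to $e^{-\Phi/2\nu}$. Since $\Phi_z=u-V$, the laws of $V$ have uniformly Gaussian tails. Direct substitution gives

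$$\theta(x+i\nu b,t)=\theta(x,t)\,e^{\nu b^2/4t}\,\langle e^{-ibV/2}\rangle .$$

For small $\nu$, the last factor is bounded away from zero when $x\in X_j$, $t\in[t_1,1]$ and $|b|\le h_j$. Otherwise, take a sequence along which it tends to zero while $(x,t,b)$ and the law of $V$ converge. By Laplace's method, the limit law is supported on values of $V$ at minimizers, and these lie in an interval of length less than $J_j$. On that interval $bV/2$ varies by less than $\pi$, so the limiting expectation cannot vanish. The same argument applies to a slightly larger arc and a slightly larger $h_j$.

Write $\langle f\rangle_b=\langle fe^{-ibV/2}\rangle/\langle e^{-ibV/2}\rangle$ and $\mathrm{Var}_b=\langle V^2\rangle_b-\langle V\rangle_b^2$. Differentiating in $b$ yields

$$s_\nu(x+i\nu b,t)=\frac{i\nu b}t+\langle V\rangle_b,\qquad\partial_xs_\nu(x+i\nu b,t)=\frac1t-\frac{\mathrm{Var}_b}{2\nu}.$$

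Centering $V$ at $\langle V\rangle$ shows that $|\mathrm{Var}_b|\le C\,\mathrm{Var}_0\le C$. By periodicity, $\int_{\mathbb T}\mathrm{Var}_0\,dx=2\nu/t$. Thus $s_\nu$ is bounded, $|\partial_xs_\nu|\le C/\nu$, and $\partial_xs_\nu$ has $L^2$ norm $O(\nu^{-1/2})$ on each horizontal segment. Cauchy's estimates and the equation give the same $L^2$ bound for $\nu\partial_x^2s_\nu$ and $\partial_ts_\nu$ in $X_j+i[-\nu h_j,\nu h_j]$.

**The prediction.** Take a smooth partition of unity $\chi_j$ and cutoffs $\tilde\chi_j\in C_c^\infty(\operatorname{int}X_j)$ with $\tilde\chi_j=1$ on $\operatorname{supp}\chi_j$. Let $\Pi_j$ be Fourier truncation on $X_j$ at the frequency

$$\Omega_j=\frac{(1+\eta)(1+p)N_\nu}{2h_j},\qquad\text{and set}\qquad v_\nu=\sum_j\tilde\chi_j\,\Pi_j(\chi_js_\nu).$$

This prediction is real and periodic. Its rank is at most

$$\sum_j\Big(\frac{|X_j|\Omega_j}\pi+1\Big)\le\frac{(1+\eta)(1+p)(F(u)+\eta)}{4\pi^2}N_\nu+O(1),$$

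which is below $\kappa N_\nu$ for small $\eta$ and $\nu$.

Let $d=s_\nu-v_\nu$ and $\Delta^2=\nu^{(1+\eta)(1+p)-1}=o(\nu^p)$. Truncation commutes with derivatives, and $\|(1-\Pi_j)f\|\le\Omega_j^{-1}\|(1-\Pi_j)f'\|$. Lemma 5 therefore gives, at each $t\ge t_1$,

$$\nu^{-1}\|d\|+\|d_x\|+\nu\|d_{xx}\|+\|d_t\|\le C\Delta .$$

For $t\le t_1$, the same bound follows from uniform smoothness. Finally,

$$R[v_\nu]=-d_t+\nu d_{xx}-s_\nu d_x-(\partial_xs_\nu)d+d\,d_x$$

has norm $O(\Delta)$. The initial error is $O(\Delta)$, and the boundary terms vanish. ∎

## Appendix C. Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* For a periodic prediction, the energy estimate and $L^1$ contraction give

$$\|v(\cdot,t)\|\le\|v(\cdot,0)\|+\|R[v]\|,\qquad\|v(\cdot,t)-s_\nu(\cdot,t)\|_1\le\|v(\cdot,0)-u\|+\|R[v]\| .$$

Any sequence of periodic predictions with vanishing loss is therefore bounded in $L^2$ and converges to $s$ in $L^1$.

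Theorem 1(b) with $p=0$ now gives the claim for $\kappa<\kappa_*$. For $\kappa\ge\kappa_*$ and $p>\kappa/\kappa_*-1$, it gives $\ell_\nu\ge\nu^p$ for all small $\nu$. Theorem 1(a) gives $\ell_\nu=o(\nu^p)$ for $0\le p<\kappa/\kappa_*-1$. At $\kappa=\kappa_*$, the zero prediction supplies the upper bound. ∎

*Proof of Theorem 2, items 1–3.* Take smooth functions $u_1=0,u_2,\dots$ that are dense in $C(\mathbb T)$. Let $q(u)$ be the nearest of the first $K$ in the uniform norm, so that $\|q(u)\|_\infty\le2\|u\|_\infty$. Given $\epsilon>0$, dominated convergence provides $K$ with $\mathbb E\|u-q(u)\|_\infty^2\le\epsilon$. By $L^1$ contraction and the maximum principle,

$$\mathbb E\|G_\nu(u)-G_\nu(q(u))\|^2\le3\,\mathbb E\big[\|u\|_\infty\|u-q(u)\|_\infty\big]\le C\sqrt\epsilon$$

uniformly in $\nu$. Also $\mathcal L_\nu(v;u)\le2\mathcal L_\nu(v;q(u))+2\lambda_I\|u-q(u)\|^2$.

Set $\mathcal G(u)=\sum_{k\le K}\mathbf 1_{\{q(u)=u_k\}}v_k$, with the following choices.

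- For item 1, take $v_k=G_\nu(u_k)$. The DeepONet rank is $K$.
- For item 2, take a fixed polynomial within $\epsilon$ in $L^2$ of the entropy solution for $u_k$. The SepONet rank is independent of $\nu$.
- For item 3, take the predictions of Theorem 1(a) with $p=0$. The SepONet rank is $O_\epsilon(N_\nu)$.

In each case the rank is eventually at most $r_\nu$. Letting $\epsilon\to0$ sufficiently slowly proves the three claims.

*Item 4.* Choose a smooth $u_*$ of mean zero with $|u_*|\le3$ and $u_*=1-\sin8\pi x$ on $[\frac14,\frac34]$. At $(x,t)=(\frac9{16},\frac1{16})$, every critical point of the function $\Phi$ in (6) lies in $[\frac38,\frac34]$. On that interval,

$$\Phi=\text{const}+\frac{\cos8\pi z}{8\pi}+8\Big(z-\frac12\Big)^2 .$$

There are exactly two minimizers, $z=\frac7{16}$ and $z=\frac9{16}$, and both are nondegenerate. They give $V=2$ and $V=0$.

By the implicit function theorem, both persist as $C^1$ branches for nearby $(x,t)$ and for $u$ in a $C^1$-open neighborhood $\mathcal O$ of $u_*$. No other point is a minimizer. The difference of the two critical values has $x$-derivative close to $2$, so it vanishes along a $C^1$ curve, with jump close to $2$ and speed close to $1$. Hence there is $F_0>0$ such that every $u\in\mathcal O$ produces an isolated moving shock with $F_\gamma\ge F_0$.

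For $A\ge1$, the scaling $s\mapsto As(x,At)$ shows that every $u\in A\mathcal O$ produces one with $F_\gamma\ge AF_0$. The open set $A\mathcal O$ contains $Au_*$, so $\mu(A\mathcal O)>0$.

Suppose that $r_\nu\le\kappa N_\nu$ along a subsequence, and choose $A$ with $AF_0>4\pi^2\kappa$. Since $\mathrm{Err}\to0$, along a further subsequence $\mathcal G(u)$ converges in $L^2$ to the entropy solution for $\mu$-almost every $u$. By Fatou's lemma, $\liminf\mathcal L_\nu(\mathcal G(u);u)<\infty$ along it for almost every $u$. Pick $u\in A\mathcal O$ with both properties. Theorem 1(b) with $p=0$ gives $\kappa\ge AF_0/4\pi^2$, a contradiction. ∎
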